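\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,titlesec}
\titleformat{\section}[block]{\normalsize\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalsize\bfseries}{\thesubsection}{0.5em}{}
\newcommand{\PAR}[1]{\subsection{#1.}}
\numberwithin{equation}{section}
\newcommand{\LK}{\ensuremath{\mathrm{LK}}}
\newcommand{\LKh}{\ensuremath{\mathrm{LK}^{\mathrm h}}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Code}{\mathit{Code}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\eqv}{\leftrightarrow}

\title{Skolem functions under quantified cuts in \LKh:\\
efficient cases and a doubly exponential lower bound on length}
\author{Claude}
\date{Autonomous unpublished manuscript}

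\begin{document}
\maketitle

\begin{abstract}
We count the sequents needed to eliminate one Skolem function from a proof with cuts in logic without equality. If no Skolem term of a cut-formula contains variables of opposite quantifiers, the increase is linear, with a factor depending on the formulas of the proof. Over a relational language, a unary function can always be eliminated at a cost polynomial in the size of the proof with its terms erased. For a binary function, proofs of length $O(h^3)$ may require $2^{2^{h-2}}$ sequents after elimination. Over relational languages we also prove an upper bound that is doubly exponential in the depth of Skolem terms.
\end{abstract}

\section{Introduction}

The following variant of Pudl\'ak's Problem~22 \cite{CK} is the subject of this paper:
\begin{quote}
A sequent has been proved, in logic without equality, from the axiom $\forall\vec x\,A[\vec x,f(\vec x)]$, where $f$ occurs neither in $A$ nor in the sequent. How many steps does it take to prove it from $\forall\vec x\,\exists y\,A[\vec x,y]$ without using $f$?
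\end{quote}
Pudl\'ak counts symbols. We follow Komara \cite{Kom} and count sequents; their number is the \emph{length} of a proof. The distinction matters because a short proof may contain very large terms (see \cite{KP}).

Cut elimination gives a non-elementary bound. Avigad \cite{Avi} obtains a polynomial bound on size for theories that code finite functions. Baaz, Hetzl and Weller \cite{BHW} prove exponential upper and lower bounds when both proofs are cut-free. De Nivelle \cite{Niv} removes Skolem functions from resolution proofs at polynomial cost.

The closest result is Komara's elimination theorem \cite[Sect.~8]{Kom}, whose cut-free case is anticipated by Aguilera and Baaz \cite{AB}. In his calculus \LKh, elimination at most doubles the length of a proof that is \emph{free for $f$}. Roughly, this means that no lemma of the proof quantifies into a Skolem term. Komara asks whether this restriction on cuts can be lifted.

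We show that it can be relaxed considerably, and that it cannot be removed. Let $l$ be the length of the given proof. Let $n$ be its \emph{logical size}, the number of its symbols when each argument of a predicate counts as one symbol.
\begin{itemize}
\item Suppose that no Skolem term of a cut-formula contains variables of opposite quantifiers. Then $f$ can be eliminated in length $O(b^2ml)$. Here $b$ bounds the logical size of a single formula, and $m$ the number of Skolem terms with a given innermost variable (Thm.~\ref{safe}, Cor.~\ref{unmixed}).
\item If the language is relational and $f$ is unary, then $f$ can be eliminated in length $n^{O(1)}$, whatever the cuts and terms are (Thm.~\ref{unary}).
\item If the language is relational, $f$ has a fixed arity, and bound variables lie under at most $d$ nested occurrences of $f$, then $f$ can be eliminated in length $n^{2^{O(d)}}$ (Thm.~\ref{depth}).
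\item For a fixed binary Skolem axiom there are proofs with $l=O(h^3)$, $n=h^{O(1)}$ and $d=O(h)$ for which elimination requires length at least $2^{2^{h-2}}$. The resulting proof is allowed arbitrary cuts (Thm.~\ref{lower}).
\end{itemize}
The last result answers Komara's question negatively, and it shows that the doubly exponential dependence on $d$ in the third is necessary. Unlike Komara's transformation, ours do not preserve cut-rank.

Section~\ref{s:mot} explains the two obstacles to elimination, and Section~\ref{s:lk} fixes the calculus. Sections~\ref{s:safe}--\ref{s:depth} contain the three elimination theorems. Section~\ref{s:lower}, which can be read independently of their proofs, contains the lower bound.

\section{How to quantify into a Skolem term: motivation behind the translations}
\label{s:mot}

A natural plan is to give every Skolem term a variable of its own, constrained by $A$ and bound together with the innermost variable of the term. For example, $\exists z\,P(f(c,z))$ becomes $\exists z\exists v\,(A[c,z,v]\land P(v))$. For clauses this is essentially de Nivelle's replacement of functions by relations \cite{Niv}.

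The first obstacle is that instantiation can identify terms. The formula
\[
\forall x\exists z\,\bigl(P(f(x,z))\land\lnot P(f(c,z))\bigr)
\]
is refuted by taking $c$ for $x$. Yet its translation
\[
\forall x\exists z\exists v\exists v'\,\bigl(A[x,z,v]\land A[c,z,v']\land P(v)\land\lnot P(v')\bigr)
\]
may be true. Had the inner quantifier been universal, we could have instantiated $v$ and $v'$ alike. So an identification is harmful only across opposite quantifiers. Section~\ref{s:safe} shows that nothing else can go wrong. Section~\ref{s:depth} handles harmful identifications by recording which terms are to be treated as equal.

The second obstacle is cost. The plan needs one quantifier for each subterm, and length does not control the number of subterms. For a unary function the chain of subterms can be compressed (Section~\ref{s:unary}). For a binary function we turn both obstacles into a lower bound (Section~\ref{s:lower}).

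\section{Sequent calculus \LKh}
\label{s:lk}

\PAR{Languages}
There is no equality. A language is \emph{relational} if it has only predicate symbols and constants. As in \cite{Kom}, terms and formulas are closed, while \emph{semiterms} and \emph{semiformulas} may have free variables. We identify formulas that differ in the names of bound variables, and we assume that no variable is bound again within its own scope. We write $B[s]$ and $t[s]$ for substitution when the variable is clear.

\PAR{Proofs}
Sequents are pairs of multisets of formulas. Identity axioms are atomic, the propositional rules are the invertible rules of \textbf{G3c}, and the cut rule shares its context. The \emph{weak} rules $\mathrm L\forall$ and $\mathrm R\exists$ instantiate their principal formula $QxB$ by any term. The \emph{strong} rules $\mathrm L\exists$ and $\mathrm R\forall$ instantiate it, in \LK, by a parameter obeying the eigenvariable condition. In \LKh\ they use the \emph{Henkin constant} $\mathrm c_{QxB}$ and have no side condition.

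Each Henkin constant $\mathrm c_{QxB}$ has a rank exceeding the ranks of the Henkin constants in $QxB$. We order the Henkin constants of a proof linearly, compatibly with rank. The \emph{stage} of a term is the greatest Henkin constant in it; terms containing none have the lowest stage. Occurrences within the index of a Henkin constant are never counted.

We use three elementary facts. Weakening preserves length. An \LK-proof of a sequent without parameters becomes an \LKh-proof of the same length when its eigenvariables are replaced by Henkin constants from the root upwards (cf.\ \cite[Thm.~4.9]{Kom}). Finally, $B\seq B$ has a proof of length $O(\|B\|)$, where $\|B\|$ is the logical size of $B$.

Derivations are often described in words. A lemma that is used repeatedly is then proved once, as a universal closure, and brought into the antecedent by a cut.

\PAR{Deskolemization}
Let $L$ be a language, $f\notin L$ a function symbol of arity $k\ge1$, and $A[\vec x,y]$ an $L$-semiformula in which $y$ occurs. Put
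\[
\Sk\equiv\forall\vec x\,A[\vec x,f(\vec x)],\qquad \Ex\equiv\forall\vec x\,\exists y\,A[\vec x,y].
\]
A \emph{Skolem semiterm} is one that begins with $f$. Until the end of Section~\ref{s:depth}, $\pi$ is an \LKh-proof of $\Sk,\Gamma\seq\Delta$, where $\Gamma,\Delta$ consist of $L$-formulas. It has length $l$ and logical size $n$, and each of its formulas has logical size at most $b$. A \emph{deskolemization} of $\pi$ is an \LKh-proof of $\Ex,\Gamma\seq\Delta$ in $L$.

The \emph{axiom} of a quantifier inference with principal formula $QxB$ and term $s$ is $QxB\to B[s]$ for a left rule and $B[s]\to QxB$ for a right rule. For a strong inference, $s$ is its Henkin constant.

\PAR{Assembly lemma}\label{assembly}
{\itshape
Let $B\mapsto B^*$ map the formulas of $\pi$ to $L$-formulas with parameters, sending atoms to atoms and commuting with connectives. Let $\Theta$ be the union of finite groups of formulas $\Theta_1,\dots,\Theta_r$. Let $\vec a_i$ be parameters that do not occur in $\Theta_1,\dots,\Theta_{i-1}$. Suppose we have \LK-derivations of
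\begin{enumerate}
\item[(i)] $\Ex,\Theta,C^*\seq D^*$ for each quantifier inference of $\pi$, where $C\to D$ is its axiom;
\item[(ii)] $\Ex\seq\exists\vec a_i\bigwedge\Theta_i$ for each $i$;
\item[(iii)] $\Ex,\Theta\seq\Sk^*$, and also $\Ex,\Theta,B\seq B^*$ and $\Ex,\Theta,B^*\seq B$ for each $B$ in $\Gamma,\Delta$ with $B^*\not\equiv B$.
\end{enumerate}
Then $\pi$ has a deskolemization of length $O(l+e)$, where $e$ is the total length of these derivations plus the number of formulas in $\Theta$ and of parameters in all $\vec a_i$.
}

\begin{proof}
Translate every sequent of $\pi$ and add $\Ex,\Theta$ to its antecedent. Axioms, propositional inferences and cuts stay correct. Replace each quantifier inference by a cut with (i). Cuts with (iii) give $\Ex,\Theta,\Gamma\seq\Delta$. For $i=r,\dots,1$ remove $\Theta_i$ by $\mathrm L\land$, by $\mathrm L\exists$ on $\vec a_i$, and by a cut with (ii). Then pass from \LK\ to \LKh.
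\end{proof}

\section{Eliminating Skolem functions from safe proofs}
\label{s:safe}

In this section $L$ and $k$ are arbitrary.

\PAR{Safe proofs}
An occurrence of a quantifier $Qz$ \emph{owns} a Skolem semiterm $t$ in its scope if $t$ contains $z$ and no variable that is bound within that scope. Let $m$ be the largest number of different semiterms owned by one quantifier in $\pi$.

Two quantifiers of a formula \emph{agree} if they become the same quantifier in its negation normal form. Otherwise they are \emph{opposite}. A weak inference with principal formula $QxB$ and term $s$ is \emph{safe} if no quantifier of $B$ opposite to $Qx$ owns different semiterms $t,t'$ with $t[s]\equiv t'[s]$. A proof is safe if all its weak inferences are.

\PAR{The translation}
Regard the Henkin constants of $\pi$ as parameters. For each Skolem semiterm $t$ take a new variable $v_t$, which is a parameter if $t$ is closed. For a semiterm $r$, obtain $r^*$ by replacing each maximal Skolem semiterm $t$ in it by $v_t$. The \emph{guard} of $t\equiv f(t_1,\dots,t_k)$ is
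\[
G_t\equiv A[t_1^*,\dots,t_k^*,v_t].
\]
Translate atoms argument by argument and let $*$ commute with connectives. If $Qx$ owns the set $T$, let $\vec v=(v_t)_{t\in T}$ and $G\equiv\bigwedge_{t\in T}G_t$, and put
\[
(\exists xB)^*\equiv\exists x\exists\vec v\,(G\land B^*),\qquad
(\forall xB)^*\equiv\forall x\forall\vec v\,(G\to B^*).
\]
We omit $G$ if $T$ is empty, so $L$-formulas are unchanged. Every formula $B$ of $\pi$ satisfies $\|B^*\|=O(b^2m)$.

\PAR{Substitution lemma}\label{subst}
{\itshape
Consider a quantifier inference of a safe proof, with principal formula $QxB$ and term $s$. Let $\sigma$ replace the free occurrences of $x$ by $s^*$ and those of each $v_t$ by $v_{t[s]}$. The following sequents have derivations of length $O(b^2m)$: $B^*\sigma\seq B[s]^*$ if the inference is $\mathrm L\forall$; its converse if the inference is $\mathrm R\exists$; and both if the inference is strong.
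}

\begin{proof}
Note that $r^*\sigma\equiv r[s]^*$ and $G_t\sigma\equiv G_{t[s]}$. Take the case $\mathrm L\forall$. By induction on a subsemiformula $C$ of $B$ we derive $C^*\sigma\seq C[s]^*$ if $C$ occurs positively, and the converse if it occurs negatively. Free variables are read as parameters. For atoms the two sides coincide, and connectives take a constant number of steps.

Let $C\equiv Q'zD$, where $Q'z$ owns $T$. As $s$ is closed, the same quantifier in $C[s]$ owns $T'=\{t[s]:t\in T\}$.

Suppose that $Q'z$ agrees with $\forall x$. Then the leading block of $C[s]^*$ is on the strong side of our sequent. Open it with the eigenvariables $z$ and $v_u$, $u\in T'$. Then instantiate the block of $C^*\sigma$ by $z$ and $v_{t[s]}$, $t\in T$.

Suppose that $Q'z$ is opposite to $\forall x$. Then the block of $C^*\sigma$ is on the strong side. By safety the variables $v_{t[s]}$, $t\in T$, are different, so together with $z$ they can serve as its eigenvariables. Instantiate the block of $C[s]^*$ by the same variables.

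In both cases there remain identities between guards and the claim for $D$. The step costs $O(bm)$ sequents, and there are at most $b$ steps. The case $\mathrm R\exists$ is dual. For a strong inference, $s$ is a constant not in $B$. Hence $t\mapsto t[s]$ is injective on every owned set, and the argument works in both directions.
\end{proof}

\PAR{Elimination theorem \textnormal{(safe proofs)}}\label{safe}
{\itshape
If $\pi$ is safe, then it has a deskolemization of length $O(b^2ml)$.
}

\begin{proof}
We apply Lemma~\ref{assembly} with groups of two kinds. In both, $T$ is the set owned by the principal quantifier of the inference.
\begin{itemize}
\item For each Henkin constant $c$ of a strong inference, take the guards $G_{t[c]}$, $t\in T$, together with $(\exists xB)^*\to B^*\sigma$ or $B^*\sigma\to(\forall xB)^*$, according to the principal formula. The parameters of this group are $c$ and the $v_{t[c]}$.
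\item For each weak inference with term $s$ and each $t\in T$, take the single guard $G_{t[s]}$, unless $v_{t[s]}$ is already a parameter of a group. Its parameter is $v_{t[s]}$.
\end{itemize}
The stage of a group is that of $c$ or of $t[s]$. Order the groups by stage. Within a stage, the group of the first kind comes first, and the guards $G_u$ follow by increasing size of $u$.

Apart from its own parameters, the group of $c$ mentions only constants and variables $v_u$ of lower stage. A guard $G_u$ mentions only Henkin constants of $u$ and variables $v_{u'}$ for subterms $u'$ of $u$. So the parameters of a group occur in no earlier group.

Condition (i) for a strong inference follows from the implication in its group and Lemma~\ref{subst}. For a weak inference, instantiate the leading block of $(QxB)^*$ by $s^*$ and the $v_{t[s]}$. The resulting guards are in $\Theta$, and Lemma~\ref{subst} applies.

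Condition (ii) for a single guard is an instance of $\Ex$ and costs $O(b)$ sequents. For the group of a constant belonging to $\exists xB$, it reads
\[
\exists x\exists\vec v\,\bigl(G\land((\exists xB)^*\to B^*)\bigr).
\]
If $(\exists xB)^*$ holds, take its witnesses. Otherwise take any $x$, and choose the $v_t$ by $\Ex$ in order of increasing size of $t$. This costs $O(b^2m)$ sequents. The universal case is dual.

For (iii), $\Sk^*$ is $\forall\vec x\forall v\,(A[\vec x,v]\to A[\vec x,v])$, and $\Gamma,\Delta$ are unchanged. There are at most $l$ groups of the first kind and $ml$ of the second, which gives the bound.
\end{proof}

\PAR{Corollary}\label{unmixed}
{\itshape
Call a formula \emph{unmixed} if, in each of its Skolem semiterms, the quantifiers binding the variables agree. If all cut-formulas of $\pi$ are unmixed, then $\pi$ has a deskolemization of length $O(b^2ml)$.
}

\begin{proof}
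The formulas of the endsequent are unmixed, and the property passes to subformulas and their instances. Hence a semiterm owned by a quantifier opposite to $Qx$ does not contain $x$, and $\pi$ is safe.
\end{proof}

The corollary limits neither the alternation of quantifiers nor the nesting of $f$. It covers cuts whose Skolem terms are closed, cuts with one variable in each Skolem semiterm, and cuts on propositional combinations of existential formulas.

\section{Eliminating a unary Skolem function}
\label{s:unary}

In this section $L$ is relational and $k=1$. Every semiterm has the form $f^K(z)$, where $z$ is a variable or a constant. All proofs are safe, but $m$ can be arbitrarily large compared with $n$. We bound the exponents by the method of Parikh \cite{Par}, and we compress paths by the device of Ferrante and Rackoff \cite{FR}. We write $(C\circ D)[x,y]$ for $\exists u\,(C[x,u]\land D[u,y])$.

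\PAR{Path lemma}\label{path}
{\itshape
There are $L$-semiformulas $A_K[x,y]$ for $K\ge1$, with $A_1\equiv A$, such that $\forall x\exists y\,A_K$ and $A_{K+K'}\eqv A_K\circ A_{K'}$ are derivable from $\Ex$. The sizes of the formulas and the lengths of the derivations are polynomial in $\|A\|$ and the logarithms of the indices.
}

\begin{proof}
Let $x\approx y$ stand for $\forall z\,((A[x,z]\eqv A[y,z])\land(A[z,x]\eqv A[z,y]))$. This is an equivalence relation. Put $D_0\equiv A$ and
\[
D_{i+1}[x,y]\equiv\exists u\forall p\forall q\,\bigl((p\approx x\land q\approx u)\lor(p\approx u\land q\approx y)\to D_i[p,q]\bigr).
\]
Each $D_i$ respects $\approx$, so $D_{i+1}\eqv D_i\circ D_i$. By induction on $i$, every $D_i$ is total. By induction on $j\ge i$ and associativity of $\circ$, we get $D_i\circ D_j\eqv D_j\circ D_i$. Let $A_K$ be the composition of the $D_i$ for which $2^i$ occurs in the binary expansion of $K$. To derive the addition law, sort the factors of $A_K\circ A_{K'}$ and carry as in binary addition.
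\end{proof}

\PAR{Elimination theorem \textnormal{(unary function)}}\label{unary}
{\itshape
If $L$ is relational and $f$ is unary, then every proof $\pi$ has a deskolemization of length $n^{O(1)}$.
}

\begin{proof}
We first bound the exponents. Introduce an unknown for the exponent of each argument in each cut-formula, and one for the exponent of the term of each weak inference. Passing from the root upwards, every argument in $\pi$ receives as its exponent an expression $\xi$ or $\xi+\eta$. Here $\xi$ is $0$, $1$ or an unknown, and $\eta$ is an unknown. Require equal exponents at corresponding places in the two principal atoms of each axiom. Require the same for the principal formulas of any two strong inferences with the same constant.

We obtain $O(n^2)$ linear equations in $O(n)$ unknowns with bounded coefficients, and $\pi$ supplies a solution. By \cite{Pap}, if $p$ equations in $q$ unknowns, with integer data of absolute value at most $a$, are solvable in natural numbers, then they have a solution bounded by $q(pa)^{2p+1}$. Insert such a solution into the tree. All exponents are now at most $2^{n^{O(1)}}$, and the endsequent is unchanged. All inferences are correct, except that the Henkin constants carry their old indices. Each constant still belongs to just one principal formula, which contains only constants of lower rank. Nothing more is used below or in Lemma~\ref{assembly}, so we call the new tree $\pi$.

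For a variable or constant $z$ put $z_0\equiv z$, and let $z_K$ be new for $K\ge1$. For $I=\{0=K_0<\dots<K_r\}$ put
\[
G_I(z)\equiv\bigwedge_{i<r}A_{K_{i+1}-K_i}[z_{K_i},z_{K_{i+1}}].
\]
Translate an argument $f^K(z)$ by $z_K$. Let $(\exists xB)^*$ be $\exists(x_K)_{K\in I}\,(G_I(x)\land B^*)$, where $I$ consists of $0$ and all $K$ such that $f^K(x)$ is an argument in $B$. The clause for $\forall$ is dual, and empty guards are omitted.

For a constant $c$, let $J_c$ consist of $0$ and all $K$ such that $f^K(c)$ is an argument in $\pi$ or the term of an inference. The group of $c$ contains $G_{J_c}(c)$ and has the parameters $c_K$, $K>0$. If $c$ belongs to a strong inference, add the translated axiom of that inference to the group, and add $c$ to its parameters. The constants of $L$ come first, followed by the Henkin constants in their order.

We check the conditions of Lemma~\ref{assembly}. For a weak inference with term $s\equiv f^K(c)$ we have $K+I\subseteq J_c$. Substituting $c_{K+i}$ for $x_i$ turns $B^*$ into $B[s]^*$. The resulting guard follows from $G_{J_c}(c)$ by composing paths. This gives (i), which is immediate for strong inferences.

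If $0\in I\subseteq J$, then any values satisfying $G_I$ extend to values satisfying $G_J$. Indeed, split paths to obtain the intermediate values, and use totality beyond $\max I$. For (ii), apply this to the witnesses of $(\exists xB)^*$ or to the counterexamples to $(\forall xB)^*$, if there are any. Otherwise start from $I=\{0\}$.

Condition (iii) holds as in Thm.~\ref{safe}. By Lemma~\ref{path} all these derivations have length $n^{O(1)}$.
\end{proof}

\section{Eliminating Skolem functions at a given depth}
\label{s:depth}

In this section $L$ is relational and $k\ge2$ is fixed. No variable of $\pi$ lies under more than $d\ge1$ nested occurrences of $f$. Closed terms and cuts are otherwise unrestricted.

We describe $f$ by finite diagrams. The idea is related to Avigad's forcing with finite approximations \cite{Avi} and to Winkler's generic Skolem expansions \cite{Win}. Our diagrams need no coding, because their size is bounded in advance. In place of equality they carry relations $s\sim_jt$, read as ``$s$ and $t$ are interchangeable under at most $j$ applications of $f$''.

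\PAR{Names}
A quantifier inference with principal formula $QxB$ and term $s$ \emph{creates} the terms $r[s]$, where $r$ is a Skolem semiterm of $B$ whose only variable is $x$. A term is \emph{named} if it is created, or is the term of a quantifier inference, or is a maximal closed subterm in a formula of $\pi$. The arguments of a created term are named.

Give each named term $t$ a new variable $\hat t$, its \emph{name}. Obtain $B^\circ$ from $B$ by replacing maximal closed subterms by their names, and define $r^\circ$ for semiterms in the same way. The semiterms of $B^\circ$ have depth at most $d$. Let $V$ consist of the names and the variables of $\pi$, so that $|V|=O(nk^d)$.

\PAR{Diagrams}
A \emph{node} is a pair $(j,t)$, where $t$ is built from $V$ by $f$, $j\ge0$, and $j+\mathrm{depth}(t)\le d$. The number $\nu$ of nodes satisfies
\[
\nu\le(d+1)(|V|+1)^{k^d}=n^{2^{O(d)}}.
\]
A formula is \emph{easy} if it has an \LK-derivation from $\Ex$ of length polynomial in $n+\nu$.

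The \emph{predecessors} of $(j,t)$ are $(j-1,t)$ if $j>0$, and all $(j+1,t_i)$ if $t\equiv f(\vec t\,)$. This relation is acyclic. A set of nodes is \emph{closed} if it contains the predecessors of its members.

Let $x\approx y$ now be the conjunction of the formulas $\forall\vec z\,(P(\dots x\dots)\eqv P(\dots y\dots))$ over all predicates of $\pi$ and all their argument places. It is an equivalence relation respected by $A$. Fix a parameter $a$. A closed set $D$ has a variable $v_t$ for each $(0,t)\in D$, and a variable $e_{j,s,t}$ whenever $(j,s),(j,t)\in D$ and $j>0$. Write $s\sim_0t$ for $v_s\approx v_t$, and $s\sim_jt$ for $e_{j,s,t}\approx a$ if $j>0$.

The \emph{diagram} $\Dg_D$ is the conjunction of all instances, with nodes in $D$, of the following conditions:
\begin{enumerate}
\item[(D1)] $\sim_j$ is reflexive, symmetric and transitive;
\item[(D2)] $s\sim_{j+1}t\to s\sim_jt$;
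\item[(D3)] $\bigwedge_is_i\sim_{j+1}t_i\to f(\vec s\,)\sim_jf(\vec t\,)$;
\item[(D4)] $A[v_{t_1},\dots,v_{t_k},v_{f(\vec t\,)}]$.
\end{enumerate}
For $X\subseteq V$, let $\Dg_X$ be the diagram of all nodes over $X$. We write $X+z$ for $X\cup\{z\}$.

\PAR{Extension lemma}\label{ext}
{\itshape
The following formulas are easy. In each, $\exists$ binds the variables of the diagram on the right that belong to no diagram on the left.
\begin{enumerate}
\item[(a)] $\Dg_D\to\exists\,\Dg_{D'}$, for closed $D\subseteq D'$.
\item[(b)] $\Dg_X\land\Dg_Y\to\exists\,\Dg_{X\cup Y}$.
\item[(c)] $\Dg_Y\to\exists\,(\Dg_{Y+z}\land z\sim_{d-i}t)$, for $z\notin Y$ and $t$ over $Y$ of depth $i\le1$.
\end{enumerate}
}

\begin{proof}
If $\forall x\,x\approx a$, then $\Ex$ implies every diagram and every formula $s\sim_jt$, and we are done. Otherwise a variable $e_{j,s,t}$ can be chosen so that $s\sim_jt$ is equivalent to any given formula in the variables chosen before it.

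(a) Adding nodes one at a time, we may assume that $D'=D\cup\{(j,t)\}$. The new node is a predecessor of no node of $D'$. So the new conditions are (D1) for $t$, (D2) with $(j,t)$ in the premise, (D3) with $(j,t)$ in the conclusion, and (D4) for $t$ if $j=0$ and $t$ is compound. If $t\equiv f(\vec t\,)$, call $s\equiv f(\vec s\,)$ a \emph{twin} if $(j,s)\in D$ and $\bigwedge_is_i\sim_{j+1}t_i$. A variable has no twins. Any two twins are $\sim_j$-related by (D1) and (D3). We distinguish at most $\nu+1$ cases.

\emph{There is no twin.} If $j>0$, put $t$ in a class of its own. If $j=0$, choose $v_t$ by $\Ex$, or arbitrarily if $t$ is a variable. All new conditions hold.

\emph{$s$ is a twin and $j=0$.} Take $v_s$ for $v_t$. Then (D3) holds. By (D2) we have $v_{s_i}\approx v_{t_i}$, so (D4) passes from $s$ to $t$.

\emph{$s$ is a twin and $j>0$.} Put $t$ in the class of $s$. Then (D1) and (D3) hold. From $s_i\sim_jt_i$ and (D3) in $D$ we get $s\sim_{j-1}t$. So $t\sim_jr$ implies $s\sim_{j-1}r$ and then $t\sim_{j-1}r$, which gives (D2).

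(b) Let $D$ consist of the nodes over $X$ and the nodes over $Y$. The only variables of $D$ still to be chosen relate, at a level $j>0$, a node on one side only to a node on the other side only. Choose them so that $\sim_j$ is symmetric and
\[
s\sim_jt\eqv\bigvee\{\,s\sim_jr\land r\sim_jt:(j,r)\text{ is a node over }X\cap Y\,\}.
\]
This equivalence then holds for all $s$ over $X$ and $t$ over $Y$, because a common node can serve as $r$.

For transitivity it suffices, by symmetry, to take $s,s'$ over $X$ and $t$ over $Y$. If $s\sim_js'\sim_jr\sim_jt$ with $r$ common, then $s\sim_jr$, so $s\sim_jt$. If $s\sim_jr\sim_jt\sim_jr'\sim_js'$ with $r,r'$ common, then $r\sim_jr'$ by $\Dg_Y$, and $s\sim_js'$ by $\Dg_X$.

For (D2), apply it on both sides of $r$. For (D3), let $f(\vec s\,)$ be over $X$ and $f(\vec t\,)$ over $Y$, and let $s_i\sim_{j+1}r_i\sim_{j+1}t_i$ with all $r_i$ common. Then $(j,f(\vec r\,))$ is a common node, and $f(\vec s\,)\sim_jf(\vec r\,)\sim_jf(\vec t\,)$. There are no new instances of (D4). Each verification has polynomially many cases. Thus $\Dg_D$ holds, and (a) applies.

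(c) Add the nodes $(j,z)$ for $j\le d-i$. Take $v_t$ for $v_z$, and put $z$ in the class of $t$ at each of these levels. Conditions (D1) and (D2) are inherited from $t$, and there are no new instances of the others. Now apply (a).
\end{proof}

\PAR{The translation}
Let $C$ be a semiformula whose semiterms are built from $V$ and have depth at most $d$. Define $C^\sharp$ by $P(t_1,\dots,t_p)^\sharp\equiv P(v_{t_1},\dots,v_{t_p})$, by commuting with connectives, and by
\[
(\exists xC)^\sharp\equiv\exists_{X,x}\,(\Dg_{X+x}\land C^\sharp),\qquad
(\forall xC)^\sharp\equiv\forall_{X,x}\,(\Dg_{X+x}\to C^\sharp).
\]
Here $X$ is the set of free variables of $\exists xC$, and the block binds the variables of $\Dg_{X+x}$ that are not variables of $\Dg_X$. No subformula is duplicated, so the size of $C^\sharp$ is polynomial in $\|C\|+n+\nu$. We treat $\exists$ below; $\forall$ is dual.

\PAR{Translation lemma}\label{trans}
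{\itshape
Let $Y$ contain all free and no bound variables of the semiformulas being translated, and let these have logical size $O(n)$. The following formulas are easy.
\begin{enumerate}
\item[(a)] $\Dg_Y\to\bigl((\exists xC)^\sharp\eqv\exists_{Y,x}(\Dg_{Y+x}\land C^\sharp)\bigr)$.
\item[(b)] $H\land\Dg_Y\to(C^\sharp\eqv C'^\sharp)$, under the following assumptions. The formula $H$ is a conjunction of formulas $s\sim_jt$ over $Y$. The semiformulas $C,C'$ differ only in the arguments of atoms. For corresponding arguments $r,r'$, the formula $H\land\Dg_Z\to r\sim_0r'$ is easy, where $Z$ is $Y$ together with the variables bound at that place.
\item[(c)] $\Dg_Y\to\bigl(C[t_1,\dots,t_p]^\sharp\eqv C[v_{t_1},\dots,v_{t_p}]\bigr)$, if $C[z_1,\dots,z_p]$ contains neither $f$ nor further free variables.
\end{enumerate}
}

\begin{proof}
(a) From right to left, $\Dg_{X+x}$ is a part of $\Dg_{Y+x}$. From left to right, note that $(X+x)\cap Y=X$. So the variables bound by $\exists_{X,x}$ do not occur in $\Dg_Y$, and Lemma~\ref{ext}(b) applies to $X+x$ and $Y$.

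Parts (b) and (c) are proved by induction on $C$. For atoms, (b) holds because predicates respect $\approx$, and (c) is trivial. At a quantifier, use (a) and then the induction hypothesis for $Y+x$. For (c) we also need that any value of $v_x$ extends to a solution of $\Dg_{Y+x}$. This follows from Lemma~\ref{ext}(a), since adding the node $(0,x)$ imposes no condition. Each step has polynomial cost and uses the hypothesis once for each immediate subformula.
\end{proof}

\PAR{Elimination theorem \textnormal{(depth $d$)}}\label{depth}
{\itshape
Let $L$ be relational and $k\ge2$ fixed. If no variable of $\pi$ lies under more than $d$ nested occurrences of $f$, then $\pi$ has a deskolemization of length $n^{2^{O(d)}}$.
}

\begin{proof}
Put $B^*\equiv(B^\circ)^\sharp$ and let $Y$ be the set of all names. For each named constant $c$ of $L$, substitute $c$ for $v_{\hat c}$ throughout; this variable is never bound below. We use Lemma~\ref{assembly} with a single group, whose parameters are the remaining variables of $\Dg_Y$. The group contains:
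\begin{itemize}
\item the diagram $\Dg_Y$;
\item the \emph{link} $\hat t\sim_{d-1}f(\hat t_1,\dots,\hat t_k)$, for each created term $t\equiv f(\vec t\,)$;
\item the implication $(\exists xB)^*\to(B^\circ[\hat c])^\sharp$, or its dual, for each constant $c$ of a strong inference.
\end{itemize}

(i) Consider $\mathrm R\exists$ with principal formula $\exists xB$ and term $s$. By Lemma~\ref{ext}(c) we may assume $\Dg_{Y+x}$ and $x\sim_d\hat s$. Let $r$ be a subterm at depth $j$ of an argument in $B$, not lying inside a larger closed term. Then the diagram and the links give $r^\circ\sim_jr[s]^\circ$, by induction on $r$. This is clear for variables and closed terms. For an open $r\equiv f(\vec r\,)$ use (D3), followed by the link of $r[s]$ if that term is closed. Lemma~\ref{trans}(b) yields $(B^\circ)^\sharp\eqv B[s]^*$, and Lemma~\ref{trans}(a) then yields $B[s]^*\to(\exists xB)^*$.

For $\mathrm L\exists$ the same induction gives $(B^\circ[\hat c])^\sharp\eqv B[c]^*$, and we use the implication in the group. The rules for $\forall$ are dual.

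(ii) Start with the nodes $(0,\hat c)$ for the named constants of $L$. Their diagram holds trivially, and by Lemma~\ref{ext}(a) it extends to the diagram of all nodes over these names. Add the other names one at a time, ordered by stage and, within a stage, by the size of the named term. Let $Y'$ be the set of earlier names.

For a created term, the names of its arguments are in $Y'$, and Lemma~\ref{ext}(c) supplies its link. For a constant $c$ belonging to $\exists xB$, all names in $B^\circ$ are in $Y'$. If $(\exists xB)^*$ holds, apply Lemma~\ref{trans}(a) to $Y'$ and rename $x$ to $\hat c$ in all subscripts. Up to the order of conjuncts and of quantifiers within blocks, this gives $\Dg_{Y'+\hat c}\land(B^\circ[\hat c])^\sharp$. A constant belonging to $\forall xB$ is treated dually. In all remaining cases use Lemma~\ref{ext}(a).

(iii) For $\Gamma,\Delta$ use Lemma~\ref{trans}(c). By Lemma~\ref{trans}(a), $\Sk^*$ reduces to
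\[
\Dg_{Y\cup\{\vec x\}}\to(A^\circ[\vec x,f(\vec x)])^\sharp,
\]
which follows from (D4) by Lemma~\ref{trans}(c).

There are $O(n)$ derivations, each of length polynomial in $n+\nu$.
\end{proof}

\section{A doubly exponential lower bound}
\label{s:lower}

From now on $f$ is binary and we write $x\cdot y$ for $f(x,y)$. We fix
\[
A[x,y,u]\equiv\exists u'R(x,y,u')\to R(x,y,u),
\]
so $\Ex$ is logically valid, as in Pudl\'ak's problem. Let $h\ge4$ and $N=2^{2^{h-2}}$.

We describe a parity contradiction in the style of Tseitin \cite{Tse}. It is hidden behind pairs of interchangeable points, as in the construction of Cai, F\"urer and Immerman \cite{CFI}. With $f$, a short proof can select one point from each of doubly exponentially many pairs. Without $f$, a proof selects points only through its strong inferences, one at a time. The latter argument is in the tradition of semantics for proofs with few variables \cite{HHM}.

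\PAR{The structures}
Consider the cubical torus with vertex set $(\mathbb Z/N)^3$. It has $3N^3$ edges and $3N^3$ squares. Order the four edges of every square in a way that is invariant under translations. Cochains take values in $\mathbb Z/2$, and $\delta$ is the coboundary operator.

A \emph{tree} is $0$, $1$, or an ordered pair of trees. There are $2^{2^h}\ge3N^3$ complete trees of height $h$. Give the edges distinct names among these trees, and do the same for the squares.

Our domain consists of five disjoint kinds of elements: trees; \emph{points} $(r;\varepsilon)$ over a tree $r$, where $\varepsilon\in\mathbb Z/2$; finite sets of trees; positive integers; and a \emph{box} $\langle e\rangle$ for every element $e$. The relational language $L$ has constants for the trees $0,1$, for the points $\bar0=(0;0)$ and $\bar1=(1;0)$, and for the integer $\iota=1$. Its predicates are interpreted as follows:
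\begin{itemize}
\item $E$ is identity, $\in$ is membership in a set, and $O(y,r)$ says that $y$ is a point over $r$.
\item $\Pair(p,q,r)$ says that $r$ is the tree $(p,q)$. For $i\le h$, $U_i(r)$ says that $r$ is a complete tree of height $i$.
\item $\Le(s,u)$ says that $s$ is a set with at most $u$ members. For $i\le h$, $T_i(u,u')$ says that $u'=2^{2^i}u$. Here $u,u'$ are integers.
\item $F(r,p_1,\dots,p_4)$ says that $r$ names a square whose edges, in order, are named $p_1,\dots,p_4$.
\item $R(x,y,u)$ means $u=\langle y\rangle$ if $x$ is the tree $0$; $u=e$ if $x=\langle e\rangle$; $u=\emptyset$ if $x$ is the tree $1$; and $u=y$ if $x=\emptyset$. If $x,y$ are points over $p,q$, it means that $u$ is a point over $(p,q)$. In all other cases it is true.
\end{itemize}
The last predicate $P$ depends on a $2$-cochain $\alpha$. It holds of $(p_1;\varepsilon_1),\dots,(p_4;\varepsilon_4)$ if $\vec p$ names the edges of a square $\varphi$ in order and $\alpha(\varphi)+\sum_i\varepsilon_i=1$. It holds of no other quadruples. Call the resulting structure $M_\alpha$.

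\PAR{The formula}
Write $s=s_1\cup s_2$ for $\forall r\,(r\in s\eqv r\in s_1\lor r\in s_2)$. Number the twelve edges and six faces of a cube. For a sequence $p_1,\dots,p_{12}$, let $\vec p_j$ be the quadruple corresponding to the $j$th face. Let $H_h$ be the conjunction of the universal closures of the following semiformulas, where $i<h$.
\begin{enumerate}
\item[(H1)] $E$ is an equivalence relation, and each predicate respects it in each argument place.
\item[(H2)] $\exists u\,R(x,y,u)$; \ $R(0,x,u)\land R(u,y,v)\to E(v,x)$; \ $R(1,x,u)\land R(u,y,v)\to E(v,y)$.
\item[(H3)] $\lnot E(0,1)$; \ $O(\bar0,0)$; \ $O(\bar1,1)$; \ $O(x,p)\land O(y,q)\land\Pair(p,q,r)\land R(x,y,u)\to O(u,r)$.
\item[(H4)] $U_0(r)\to E(r,0)\lor E(r,1)$; \ $U_{i+1}(r)\to\exists p\exists q\,(U_i(p)\land U_i(q)\land\Pair(p,q,r))$;\\
in $\Pair(p,q,r)$ and in $F(r,\vec p\,)$, the argument $r$ determines the others up to $E$.
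\item[(H5)] $\exists s\forall r\,\lnot\,r\in s$; \ $\exists s\,(s=s_1\cup s_2)$; \ $\Le(s,\iota)\land r\in s\land r'\in s\to E(r,r')$;\\
$T_0(u,u')\land\Le(s,u')\to\exists s_1\exists s_2\,(\Le(s_1,u)\land\Le(s_2,u)\land s=s_1\cup s_2)$;\\
$T_{i+1}(u,u'')\to\exists u'\,(T_i(u,u')\land T_i(u',u''))$;\\
$\exists u\exists s\,(T_h(\iota,u)\land\Le(s,u)\land\forall r\,(U_h(r)\to r\in s))$.
\item[(H6)] $\exists r_1\dots r_6\,\exists p_1\dots p_{12}\,\Bigl(\bigwedge_j\bigl(U_h(r_j)\land F(r_j,\vec p_j)\bigr)\land\bigwedge_\ell U_h(p_\ell)\land{}$\\
\hspace*{2em}$\forall y_1\dots y_{12}\,\bigl(\bigwedge_\ell O(y_\ell,p_\ell)\to\lnot\bigwedge_j(P(\vec y_j)\eqv r_j\in s)\bigr)\Bigr)$.
\end{enumerate}
The formula $H_h$ has $O(h)$ symbols. From $\Sk$, (H1) and (H2) we derive $R(x,y,x\cdot y)$, and hence the \emph{selection laws}
\begin{equation}\label{sel}
E(q,0)\to E((q\cdot x)\cdot y,\,x),\qquad E(q,1)\to E((q\cdot x)\cdot y,\,y).
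\end{equation}

\PAR{Choice lemma}\label{choice}
{\itshape
Let $S[r,y]$ be a semiformula in which $r$ occurs in no Skolem semiterm. Then $H_h$ and the universal closures of
\begin{equation}\label{section}
U_h(r)\to\exists y\,(O(y,r)\land S[r,y]),\qquad S[r,y]\land S[r,y']\to E(y,y')
\end{equation}
have a refutation of length $O(h\|S\|)$. Its cut-formulas contain open Skolem semiterms only within copies of $S$.
}

\begin{proof}
We use Solovay's shortening technique (see \cite{Pud}). Put
\begin{align*}
\theta[r]&\equiv\exists\vec p\,\exists\vec y\,\bigl(F(r,\vec p\,)\land\textstyle\bigwedge_{\ell\le4}S[p_\ell,y_\ell]\land P(\vec y\,)\bigr),\\
J[u]&\equiv\forall s\,\bigl(\Le(s,u)\to\exists s'\forall r\,(r\in s'\eqv r\in s\land\theta[r])\bigr).
\end{align*}
Since $\theta$ respects $E$, we have $J[\iota]$: take $s'$ to be $s$ or the empty set. Splitting $s$ and forming a union gives $T_0(u,u')\land J[u]\to J[u']$. In $h$ steps of length $O(\|S\|)$ each, we obtain the same implication for $T_1,\dots,T_h$. The last axiom of (H5) now gives an $s$ with $U_h(r)\to(r\in s\eqv\theta[r])$ for all $r$.

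Take $\vec r,\vec p$ for this $s$ from (H6). By \eqref{section} choose $y_\ell$ with $O(y_\ell,p_\ell)$ and $S[p_\ell,y_\ell]$. The uniqueness clauses of (H4) and \eqref{section}, together with (H1), give $\theta[r_j]\eqv P(\vec y_j)$ for all $j$. This contradicts (H6).
\end{proof}

\PAR{Lemma \textnormal{(Short proofs)}}\label{short}
{\itshape
The sequent $\Sk,H_h\seq{}$ has an \LKh-proof of length $O(h^3)$ and logical size $h^{O(1)}$, whose semiterms have depth $O(h)$.
}

\begin{proof}
Define semiterms $\Phi_j[x,\vec w]$, where $\vec w$ consists of $2j$ variables, by
\[
\Phi_0[x]\equiv x,\qquad
\Phi_{j+1}[x,\vec w,z,q]\equiv\bigl(q\cdot\Phi_j[x\cdot z,\vec w]\bigr)\cdot\Phi_j[z\cdot x,\vec w].
\]
The depth of $\Phi_j$ is at most $3j$. This one semiterm contains $2^j$ contexts for $x$, and the variables $q$ select among them. Put
\[
E_j[x,y]\equiv\forall\vec w\,E(\Phi_j[x,\vec w],\Phi_j[y,\vec w]).
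\]
For $j\le h$ this formula has logical size $O(h)$, and $O(h)$ steps show that it is an equivalence relation. Instantiating $q$ by $0$ and by $1$, and using \eqref{sel}, we obtain in $O(h)$ steps
\[
E_{j+1}[x,y]\to E_j[x\cdot z,y\cdot z]\land E_j[z\cdot x,z\cdot y].
\]
By transitivity,
\begin{equation}\label{cong}
E_{j+1}[x,y]\land E_{j+1}[x',y']\to E_j[x\cdot x',y\cdot y'].
\end{equation}

Now let $S_0[r,y]\equiv(E(r,0)\land E_h[y,\bar0])\lor(E(r,1)\land E_h[y,\bar1])$. For $i<h$, let $S_{i+1}[r,y]$ be
\begin{multline*}
\exists p\,p'x\,x'\,\Bigl(\Pair(p,p',r)\land E_{h-i-1}[y,x\cdot x']\land{}\\
\forall o\forall z\,\bigl((E(o,p)\land E_{h-i}[z,x])\lor(E(o,p')\land E_{h-i}[z,x'])\to S_i[o,z]\bigr)\Bigr).
\end{multline*}
As $S_i$ occurs only once in $S_{i+1}$, we have $\|S_i\|=O(h^2)$. By its form, $S_i$ respects $E$ in its first argument and $E_{h-i}$ in its second. So the last conjunct above is equivalent to $S_i[p,x]\land S_i[p',x']$. For $i=0,\dots,h$ we derive
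\[
U_i(r)\to\exists y\,(O(y,r)\land S_i[r,y]),\qquad S_i[r,y]\land S_i[r,y']\to E_{h-i}[y,y'].
\]
For $i=0$ use (H3) and (H4). For the first formula at $i+1$, split $r$ into $p,p'$ by (H4), take their witnesses $x,x'$, and use $x\cdot x'$ and (H3). For the second, the two decompositions of $r$ agree up to $E$. Their witnesses therefore agree up to $E_{h-i}$, and \eqref{cong} applies.

Each level costs $O(h^2)$ sequents. Since $E_0$ is $E$, the formula $S_h$ satisfies \eqref{section}, and Lemma~\ref{choice} completes the proof. All formulas used have polynomial logical size, and all semiterms have depth $O(h)$.
\end{proof}

\PAR{Lemma \textnormal{(Unmixed proofs)}}\label{short2}
{\itshape
The sequent $\Sk,H_h\seq{}$ has an \LKh-proof of logical size $2^{O(h)}$ whose cut-formulas are unmixed.
}

\begin{proof}
Let $t=2^h$, and let $\Psi_t$ be the balanced product of variables $x_1,\dots,x_t$. Put
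\begin{align*}
\Code_0[r,q]&\equiv E(r,q)\land(E(q,0)\lor E(q,1)),\\
\Code_{i+1}[r,\vec q,\vec q\,']&\equiv\exists p\exists p'\,(\Pair(p,p',r)\land\Code_i[p,\vec q\,]\land\Code_i[p',\vec q\,']).
\end{align*}
By induction on the height, every $r$ in $U_h$ has a code $q_1,\dots,q_t$, unique up to $E$. Likewise, $\Code_h[r,\vec q\,]$ and $\bigwedge_iO(x_i,q_i)$ imply $O(\Psi_t,r)$.

For $j=t,\dots,1$ put $\Psi_{j-1}\equiv(q_j\cdot\Psi_j[\bar0])\cdot\Psi_j[\bar1]$, where we substitute for $x_j$. Let $\Psi_j'$ be $\Psi_j$ with $\vec q\,'$ in place of $\vec q$. For $j=t,\dots,0$ we derive the universal closure of
\[
\Code_h[r,\vec q\,]\land\Code_h[r,\vec q\,']\land\textstyle\bigwedge_{i\le j}O(x_i,q_i)\to O(\Psi_j,r)\land E(\Psi_j,\Psi_j').
\]
The case $j=t$ is known. To pass to $j-1$, note that $q_j$ and $q_j'$ are $E$-related to the same $\varepsilon\in\{0,1\}$. Instantiate $x_j$ by $\bar\varepsilon$ and use \eqref{sel}.

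Hence $S[r,y]\equiv\exists\vec q\,(\Code_h[r,\vec q\,]\land E(y,\Psi_0))$ satisfies \eqref{section}, and Lemma~\ref{choice} applies. The logical size of the proof is polynomial in $t$. In each cut-formula, the variables of a Skolem semiterm are bound by a single block of like quantifiers.
\end{proof}

\PAR{Good cochains}
Let $\omega$ be a $3$-cochain that is $1$ on exactly one cube. Label the edge from a vertex $v$ to its successor in direction $i$ by $v_i\in\mathbb Z/N$. For $I\subseteq\mathbb Z/N$, let $X_I$ be the subcomplex consisting of all vertices and of all cells whose edges have labels in $I$. A $2$-cochain $\alpha$ on the torus is \emph{$I$-good} if $\delta\alpha=\omega$ on $X_I$. Every $\alpha$ is $\emptyset$-good.

\PAR{Lemma}\label{cochain}
{\itshape
Let $I\subseteq J\subsetneq\mathbb Z/N$.
\begin{enumerate}
\item[(a)] Every $I$-good cochain agrees on $X_I$ with a $J$-good one.
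\item[(b)] If $\alpha,\beta$ are $J$-good and agree on $X_I$, then $\beta=\alpha+\delta\gamma$ on $X_J$ for some $1$-cochain $\gamma$ vanishing on $X_I$.
\end{enumerate}
}

\begin{proof}
The complex $X_J$ is the product of three copies of a disjoint union of paths. Its components are contractible, so its cohomology vanishes in positive degrees. The same holds for $X_I$. Cochains on subcomplexes are extended by zero.

(a) Let $\alpha$ be $I$-good. As $H^3(X_J)=0$, some $\beta$ is $J$-good. On $X_I$ the difference $\alpha-\beta$ is a cocycle, so it equals some $\delta\gamma$ there. Take $\beta+\delta\gamma$.

(b) As $H^2(X_J)=0$, we have $\beta-\alpha=\delta\gamma_0$ on $X_J$. On $X_I$ the cochain $\gamma_0$ is a cocycle, so it equals some $\delta\eta$ there. Take $\gamma=\gamma_0-\delta\eta$.
\end{proof}

\PAR{Forcing}
The \emph{support} of a point over the name of an edge is the singleton of that edge's label. A box $\langle e\rangle$ has the support of $e$, and all other elements have empty support. For an $L$-formula $B$ with elements of the domain as parameters, $\supp B$ is the union of their supports.

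A $1$-cochain $\gamma$ permutes the domain. It adds its value on an edge to the bit of each point over that edge's name, acts inside boxes, and fixes everything else. This permutation $e\mapsto e^\gamma$ preserves supports, and it is an isomorphism from $M_\alpha$ to $M_{\alpha+\delta\gamma}$.

We define $\alpha\Vdash B$ for all $2$-cochains $\alpha$. For atoms it is truth in $M_\alpha$. Connectives are read classically, and $\forall$ is read as $\lnot\exists\lnot$. For $I=\supp\exists xB$, we let $\alpha\Vdash\exists xB$ if there are an element $e$ and an $(I\cup\supp e)$-good $\beta$ such that $\beta$ agrees with $\alpha$ on $X_I$ and $\beta\Vdash B[e]$.

\PAR{Forcing lemma}\label{forcing}
{\itshape
The forcing relation has the following properties.
\begin{enumerate}
\item[(a)] Whether $\alpha\Vdash B$ depends only on the restriction of $\alpha$ to $X_{\supp B}$.
\item[(b)] $\alpha\Vdash B$ if and only if $\alpha+\delta\gamma\Vdash B^\gamma$.
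\item[(c)] If $\alpha$ is $(\supp\exists xB\cup\supp e)$-good and $\alpha\Vdash B[e]$, then $\alpha\Vdash\exists xB$.
\item[(d)] Let $\alpha$ be $I$-good, where $I\supseteq\supp\exists xB$ and $|I|\le N-2$. If $\alpha\Vdash\exists xB$, then $\beta\Vdash B[e]$ for some $e$ and some $(I\cup\supp e)$-good $\beta$ agreeing with $\alpha$ on $X_I$.
\item[(e)] Every $\alpha$ forces $\Ex$ and $H_h$.
\end{enumerate}
}

\begin{proof}
Parts (a) and (b) follow by induction on $B$. For (a), an atom $P(\vec y\,)$ consults only a square all of whose labels are in its support. For (b), adding $\delta\gamma$ preserves goodness and agreement. For (c), take $\beta=\alpha$.

(d) Let $I_0=\supp\exists xB$, let $e,\beta_0$ witness $\alpha\Vdash\exists xB$, and put $J_0=I_0\cup\supp e$. By Lemma~\ref{cochain}(a), some $(I\cup\supp e)$-good $\beta$ agrees with $\alpha$ on $X_I$. Both $\beta$ and $\beta_0$ are $J_0$-good, and they agree on $X_{I_0}$. By Lemma~\ref{cochain}(b), $\beta=\beta_0+\delta\gamma$ on $X_{J_0}$, with $\gamma$ vanishing on $X_{I_0}$. So $\gamma$ fixes the parameters of $\exists xB$. Parts (b) and (a) give $\beta\Vdash B[e^\gamma]$, and $e^\gamma$ has the same support as $e$.

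(e) Suppose that $B$ does not contain $P$, that $\alpha$ is $(\supp B)$-good, and that $|\supp B|$ plus the quantifier depth of $B$ is less than $N$. Then $\alpha\Vdash B$ if and only if $B$ is true, by induction on $B$ using Lemma~\ref{cochain}(a). Since $N\ge16$, this covers $\Ex$ and the axioms without $P$, all of which are true and have quantifier depth at most $9$. The axioms (H1) for $P$ are forced because their matrices hold in every $M_\beta$.

For (H6), let $s$ be any element and let $\alpha$ be $(\supp s)$-good. Let $\chi$ be the $2$-cochain that is $1$ exactly on the squares whose names are members of $s$. Each square lies in two cubes, so $\delta\chi$ sums to $0$ over all cubes, whereas $\omega$ sums to $1$. Hence $\delta\chi(\kappa)\ne\omega(\kappa)$ for some cube $\kappa$.

Let $\vec r,\vec p$ name the faces and edges of $\kappa$. These names have empty support, and the atomic conjuncts of (H6) hold. By (c) it remains to force the universal conjunct. Unfolding its twelve quantifiers, we must check the matrix in $M_\beta$ for elements $\vec y$ and a cochain $\beta$ that is good on the union of their supports. Suppose that each $y_\ell$ is a point over $p_\ell$. Then this union contains all labels of $\kappa$, so $\delta\beta(\kappa)=\omega(\kappa)$. Each edge of $\kappa$ lies in two of its faces, so the bits of the $y_\ell$ cancel and the truth values of the $P(\vec y_j)$ sum to $\omega(\kappa)$. The truth values of the atoms $r_j\in s$ sum to $\delta\chi(\kappa)$. So they differ for some $j$, as required.
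\end{proof}

\PAR{Lower bound theorem}\label{lower}
{\itshape
Let $h\ge4$. The sequent $\Sk,H_h\seq{}$ has an \LKh-proof of length $O(h^3)$, logical size $h^{O(1)}$ and term depth $O(h)$. Every \LKh-proof of $\Ex,H_h\seq{}$ in $L$, with arbitrary cuts, has at least $2^{2^{h-2}}$ strong quantifier inferences.
}

\begin{proof}
The first claim is Lemma~\ref{short}. Suppose that the strong inferences of a proof of $\Ex,H_h\seq{}$ use only the constants $c_1,\dots,c_r$, listed by increasing rank, where $r<N$. Interpret all other Henkin constants by the tree $0$.

We interpret $c_1,\dots,c_r$ in turn. We maintain a set $I$, the union of the supports of the values chosen so far, and an $I$-good cochain $\alpha$. Initially $I$ is empty and $\alpha$ is arbitrary. Before each step, $|I|\le N-2$.

Let $c_i$ belong to $\exists xB$. All constants of this formula are already interpreted. If $\alpha\Vdash\exists xB$, take $e,\beta$ from Lemma~\ref{forcing}(d), interpret $c_i$ by $e$, and replace $\alpha$ by $\beta$. Otherwise interpret $c_i$ by $0$. In either case $\exists xB\to B[c_i]$ is now forced. It remains forced by Lemma~\ref{forcing}(a), because later steps do not change $\alpha$ on the current $X_I$. If $c_i$ belongs to $\forall xB$, do the same with $\exists x\lnot B$.

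Forcing by the final $\alpha$ is a Boolean valuation of the formulas of the proof. It satisfies the axioms of the strong inferences by construction, and those of the weak inferences by Lemma~\ref{forcing}(c). Hence it satisfies every sequent of the proof. But it falsifies the endsequent by Lemma~\ref{forcing}(e), a contradiction.
\end{proof}

\PAR{Corollary}
{\itshape
For a binary Skolem function the following hold.
\begin{enumerate}
\item[(a)] No bound $2^{n^{O(1)}}$ on the length of deskolemizations is valid for all proofs.
\item[(b)] The bound of Thm.~\ref{depth} cannot be lowered to $n^{2^{o(d)}}$.
\item[(c)] Without safety, Thm.~\ref{safe} fails for every polynomial in $b,m,l$. With safety, it fails for every polynomial in $b,l$ alone.
\end{enumerate}
}

\begin{proof}
The proofs of Lemma~\ref{short} have $n=h^{O(1)}$ and term depth $O(h)$, and therefore $m=2^{O(h)}$. The proofs of Lemma~\ref{short2} are safe and have $b,l=2^{O(h)}$. Compare these values with Thm.~\ref{lower}.
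\end{proof}

\section{Conclusion}

Lemmas that quantify into Skolem terms affect the length of elimination in three different ways:
\begin{itemize}
\item If the variables of each Skolem semiterm are bound by agreeing quantifiers, the length grows linearly, by the factor $O(b^2m)$.
\item For a unary function over a relational language, all lemmas are admissible at a cost polynomial in the logical size.
\item For a binary function the cost can be doubly exponential in the depth of Skolem terms. Over relational languages it is at most $n^{2^{O(d)}}$.
\end{itemize}
For arity at least two, both of our upper bounds depend on the terms of the proof, through $m$ or through $d$. We do not know whether an elementary bound in the logical size alone exists. By Thm.~\ref{lower}, such a bound would have to be at least doubly exponential in a power of the logical size.

\end{document}
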